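# GLOBAL SUM ON PRODUCT NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A network is sum optimal if all of its processors can learn the sum of their values in as many time steps as its diameter, sending one number on each edge at each step. Faber observed that Cartesian products preserve this property. We show that they also create it. If $G$ and $H$ are strongly connected, and $G$ has order $n\ge2$ and degrees at most $d$, then $H\square G^k$ is sum optimal for every $k\ge n^{200d}(1+\log_2|H|)$. In particular, every sufficiently large power of $G$ is sum optimal. The algorithm is linear, with signed weights chosen in advance, and each processor stores a single number. For fixed $G$, the order $\log|H|$ is best possible.*

In this paper a network is a finite, strongly connected directed graph without loops. An undirected edge counts as a pair of opposite directed edges. We write $|G|$ for the order of $G$, $\delta(u,v)$ for the distance from $u$ to $v$, and $D(G)$ for the diameter.

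In the *global sum* problem of Faber [1], every vertex is given a value and has to learn the total. During one time step each directed edge carries one number, about as long as the total itself. At least $D(G)$ steps are needed, and $2D(G)$ are enough. The graph is *sum optimal* if $D(G)$ are enough. Faber conjectured that vertex transitive graphs are sum optimal, and he proved that distance regular graphs and graphs of diameter 2 are.

The Cartesian product $G\square H$ has as vertices the pairs $(g,h)$, and an edge moves one coordinate along an edge of its factor. Distances add, and so do diameters. We write $G^k$ for the product of $k$ copies of $G$. A product of sum optimal graphs is sum optimal, because the factors can be summed one after another [1; Theorem 3, stated for Cayley graphs]. If the factors are not optimal, this procedure accumulates all of their delays. We ask whether those delays are real.

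**Problem A.** *Can a product be sum optimal when its factors are not? Which graphs have a sum optimal power?*

We shall work with a very restricted kind of algorithm. A *step* on $G$ is a matrix $W$, indexed by the vertices, with $W(u,v)=0$ unless $u=v$ or $(u,v)$ is an edge. The row vector $x$ of values can be replaced by $xW$ in one time step. A *$t$-product* is a product of $t$ steps, and a 0-product is a diagonal matrix. Let $J$ denote the all-ones matrix of the appropriate order. We call $G$ *matrix optimal* if $J$ is a $D(G)$-product. This is the setting of [1; Problem B], with diagonal entries permitted as in [1; Theorem 1].

**Problem B.** *Which graphs have a matrix optimal power?*

Discussion. In control theory, factoring $J$ into steps is called finite-time average consensus. Georgopoulos [2] showed that trees are matrix optimal and conjectured that all connected undirected graphs are. Hendrickx, Jungers, Olshevsky and Vankeerberghen [3] confirmed this for distance regular graphs, but found a graph of order 10 and diameter 2 that needs three steps. Factorizations for de Bruijn graphs and products of complete graphs are described in [4]. We know of no earlier result that produces an optimal product from arbitrary factors.

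The answer to both problems is that every graph has such a power, and that all its large powers are optimal (Theorem 6). For example, the $k$th power of the counterexample in [3] takes $3k$ steps factor by factor, but exactly $2k$ are needed once $k$ is large. More generally, only finitely many products of graphs of bounded order fail to be optimal (Corollary 7). We also show that a logarithmic number of factors can be necessary, even for nonlinear algorithms with unlimited memory (Corollary 9).

Our matrices have entries in a fixed field, whose characteristic is either zero or greater than the order of the whole network. This choice respects the limit on message length in [1]. Suppose that $N$ processors hold integers of absolute value at most $L$. Working modulo a prime between $2NL$ and $4NL$ determines the total, and each message has at most $\lceil\log_2 4NL\rceil$ bits.

A matrix $M$ has *range $t$* if $M(u,v)=0$ whenever $\delta(u,v)>t$. The *indicator* of a set of vertices is the corresponding diagonal 0-1 matrix. The matrix $E_{uv}$ has a 1 in position $(u,v)$ and zeros elsewhere. A $t$-product has range $t$, is also a $(t+1)$-product, and remains a $t$-product when multiplied on either side by a diagonal matrix.

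**Lemma 1.** *Let $X$ and $Y$ be graphs.*

*(i) The Kronecker product of a $t$-product on $X$ and a $t'$-product on $Y$ is a $(t+t')$-product on $X\square Y$.*

*(ii) If the $\Pi_i$ are indicators of disjoint sets in $X$ and the $A_i$ are $t$-products on $Y$, then $\sum_i\Pi_i\otimes A_i$ is a $t$-product on $X\square Y$.*

*(iii) A matrix of range $t$ that is supported on one row or on one column is a $t$-product.*

**Proof.** Part (i) follows from $A\otimes A'=(A\otimes I)(I\otimes A')$. Part (ii) is clear for $t=0$. Otherwise write $A_i=W_{i1}\cdots W_{it}$ and multiply the steps $\sum_i\Pi_i\otimes W_{ij}$ for $j=1,\dots,t$.

For (iii), let $M$ be supported on column $y$. Let $W$ be the 0-1 step that fixes $y$ and sends every other vertex to its successor on a shortest path to $y$. Then $W^t(u,y)=1$ whenever $\delta(u,y)\le t$, so $M=\operatorname{diag}(M(\cdot,y))\,W^tE_{yy}$. For a row, reverse the edges and transpose. ∎

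Let $\lambda(H)$ be the least number of $D(H)$-products whose sum is $J$. Thus $H$ is matrix optimal exactly when $\lambda(H)=1$. Parts (iii) and (i) give

$$\lambda(H)\le|H|,\qquad \lambda(H\square H')\le\lambda(H)\lambda(H').\tag{1}$$

Discussion. By part (ii), different copies of one factor can run different products at the same time. We shall write $J$ as a sum of few products and give each term its own copy. The difficulty is to move the data into these copies, and out again, without losing a single step.

From now on, $G$ has vertex set $V$, order $n\ge2$, diameter $D$, and in-degrees and out-degrees at most $d$, where we may assume $d<n$.

The matrices on $G^k$ that are invariant under permuting coordinates form a Schur algebra. The next proof uses the standard triangularity of monomials in that algebra (see [5]), while keeping track of distances in $G$.

**Lemma 2.** *Partition the coordinates of $G^k$ into classes $K_1,\dots,K_p$. Call a matrix $M$ invariant if $M(u,v)$ is unchanged when the same class-preserving permutation is applied to the coordinates of $u$ and $v$. Then every invariant matrix of range $t$ is a sum of at most $(k+1)^{pn^2}$ $t$-products. In particular, $\lambda(G^k)\le(k+1)^{n^2}$.*

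**Proof.** The *type* $\tau$ of a pair $(u,v)$ is the list of numbers

$$\tau^i_{ab}=|\{j\in K_i: u_j=a,\ v_j=b\}|\qquad(1\le i\le p,\ a,b\in V).$$

It determines the distance $\ell(\tau)=\sum\tau^i_{ab}\,\delta(a,b)$ and the number $h(\tau)$ of coordinates in which $u$ and $v$ differ. Let $O_\tau$ be the 0-1 matrix of the pairs of type $\tau$. The $O_\tau$ with $\ell(\tau)\le t$ are a basis for the invariant matrices of range $t$, so that space has dimension at most $(k+1)^{pn^2}$.

Let $\mathcal P_t$ be the subspace spanned by products of $t$ invariant steps, with $\mathcal P_0$ the space of invariant diagonal matrices. It suffices to prove that $O_\tau\in\mathcal P_{\ell(\tau)}$ for every $\tau$, since the whole space then has a basis of $t$-products.

For $a\ne b$, let $X^i_{ab}$ be the sum over $j\in K_i$ of the matrix that acts as $E_{ab}$ on coordinate $j$ and as the identity on the others. If $(a,b)$ is an edge, this is an invariant step. Otherwise, let $c$ follow $a$ on a shortest path to $b$. Then

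$$X^i_{ab}=X^i_{ac}X^i_{cb}-X^i_{cb}X^i_{ac}.$$

By induction on distance, $X^i_{ab}\in\mathcal P_{\delta(a,b)}$.

We now use induction on $h=h(\tau)$. If $h=0$, then $O_\tau$ is diagonal. Otherwise let $\Lambda$ be the indicator of the vertices in which each symbol $a$ occurs exactly $\sum_b\tau^i_{ab}$ times in each class $K_i$. Taking the factors in any fixed order, put

$$Y=\Lambda\prod_{i}\prod_{a\ne b}(X^i_{ab})^{\tau^i_{ab}}\in\mathcal P_{\ell(\tau)}.$$

Each term in the expansion of $Y$ makes $h$ substitutions of one symbol for another. If these occur in distinct coordinates, the initial and final vertices form a pair of type $\tau$. Each such pair arises in $\kappa=\prod_i\prod_{a\ne b}\tau^i_{ab}!$ ways. If some coordinate is used twice, the two vertices differ in fewer than $h$ places. Since $Y$ is invariant and has range $\ell(\tau)$, it follows that $Y-\kappa O_\tau$ is a combination of matrices $O_\sigma$ with $h(\sigma)<h$ and $\ell(\sigma)\le\ell(\tau)$. These lie in $\mathcal P_{\ell(\tau)}$ by induction, and $\kappa$ is invertible in our field. ∎

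The next lemma moves the data into exponentially many disjoint sets of vertices. It spends $\rho$ steps doing so, and the remaining work becomes $\rho$ steps shorter. Put

$$m=n^{22d+33}.$$

We have not tried to make the exponents small.

**Lemma 3.** *Let $P=G^{2m\rho}$, where $\rho\ge1$ and $2^\rho\ge(2m\rho+1)^{(n+1)n^2}$. Then there exist*

- *a partition of the vertices of $P$ with indicators $\Pi_{a,e}$, for $a\in V^\rho$ and $e\in V^{21\rho}$;*
- *a second partition with indicators $\Delta_a$, for $a\in V^\rho$;*
- *a $\rho$-product $S$;*
- *matrices $R_a$, for $a\in V^\rho$, each a sum of at most $4^\rho$ $(D(P)-\rho)$-products;*

*such that $S\,\Pi_{a,e}R_a=\Delta_aJ$ for all $a$ and $e$.*

**Proof.** We first work in one block $F=G^{2m}$. For $a\in V$, let $\Gamma[a]$ consist of $a$ and its out-neighbors. For each $y\in V$, choose $f(a,y)\in\Gamma[a]$ with $\delta(f(a,y),y)\le D-1$. Define a matrix on $G$ by

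$$M_a(b,y)=\begin{cases}1-|\Gamma[a]|&\text{if }b=f(a,y),\\ 1&\text{otherwise.}\end{cases}$$

Then $M_a(b,y)=1$ whenever $\delta(b,y)=D$, and $\sum_{b\in\Gamma[a]}M_a(b,y)=0$ for every $y$. With $J$ of order $n$, define a matrix on $F$ by

$$B_a=\frac1{|\Gamma[a]|}\left(J^{\otimes m}-M_a^{\otimes m}\right)\otimes J^{\otimes m}.\tag{2}$$

A pair at distance $2mD$ is at distance $D$ in every coordinate, and there the two terms cancel. Hence $B_a$ has range $2mD-1$.

For a vertex $u$ of $F$ and $j\le m$, let $\Gamma_j(u)$ consist of all out-neighbors of $u$ obtained by changing coordinate $j$, together with one fixed out-neighbor obtained by changing coordinate $m+j$. For a given $u$, these sets are pairwise disjoint. Suppose that $u_j=a$. As $w$ runs through $\Gamma_j(u)$, the symbol $w_j$ runs once through $\Gamma[a]$, and the rest of the first $m$ coordinates stay fixed. The contributions of the second term in (2) therefore add to zero, and

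$$\sum_{w\in\Gamma_j(u)}B_a(w,v)=1\qquad\text{for every }v.\tag{3}$$

Let $a(u)$ be a most frequent symbol among $u_1,\dots,u_m$. We claim that the vertices of $F$ can be colored by $V\times V^{21}$ so that the following holds. For every vertex $u$ and every color $c$, there is an index $j=j(u,c)\le m$ such that $u_j=a(u)$ and all of $\Gamma_j(u)$ has color $c$.

Color the vertices independently and uniformly at random. There are at least $m/n$ eligible indices, and their sets are disjoint and have at most $d+1$ elements each. So the requirement for $(u,c)$ fails with probability at most

$$\left(1-n^{-22(d+1)}\right)^{m/n}\le\exp(-n^{10}).$$

This event depends only on the colors of the out-neighbors of $u$. All in-degrees and out-degrees in $F$ are at most $2md$. Hence the event is mutually independent of all but at most

$$(2md)^2n^{22}\le n^{44d+92}\le\exp(68n^2)$$

of the events, counting itself. The Lovász local lemma [6; Chapter 5] says that all the events can be avoided if the product of these two bounds is at most $\exp(-1)$. This holds because $n^{10}>68n^2+1$, and the claim follows.

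For a color $c=(a,e)$, put $S_c(u,w)=1$ if $a(u)=a$ and $w\in\Gamma_{j(u,c)}(u)$, and put $S_c(u,w)=0$ otherwise. Then $S^0=\sum_cS_c$ is a step. Let $\Pi^0_c$ be the indicator of color $c$, and let $\Delta^0_a$ be the indicator of $\{u:a(u)=a\}$. We have $S^0\Pi^0_c=S_c$, so (3) gives

$$S^0\,\Pi^0_{a,e}\,B_a=\Delta^0_aJ.$$

Now regard $P$ as $F^\rho$. For $a=(a_1,\dots,a_\rho)\in V^\rho$ and $e=(e_1,\dots,e_\rho)\in (V^{21})^\rho$, put

$$S=(S^0)^{\otimes\rho},\qquad\Pi_{a,e}=\bigotimes_i\Pi^0_{a_i,e_i},\qquad\Delta_a=\bigotimes_i\Delta^0_{a_i},\qquad R_a=\bigotimes_iB_{a_i}.$$

The required identity holds block by block.

It remains to decompose $R_a$, which has range $t=D(P)-\rho$. By (2), it is a combination of $2^\rho$ Kronecker products of $2m\rho$ matrices, each of which is $J$ or one of the $M_b$. In each of these products, replace by zero the entries of all pairs at distance greater than $t$. The combination is still $R_a$. Group the coordinates of each product according to which of the $n+1$ matrices they carry. The truncated product is invariant for this partition and has range $t$. By Lemma 2, it is a sum of at most $(2m\rho+1)^{(n+1)n^2}\le2^\rho$ $t$-products. ∎

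Discussion. It is tempting to apply one term of $R_a$ to each class $\Pi_{a,e}$ and add the results. This fails because the classes hold different combinations of the original values, and all the terms of $R_a$ must be applied to the same class. We also need identical copies of the data. We obtain them from another block of coordinates, in which we treat one source and one destination at a time.

**Lemma 4.** *Let $Z=G^{10\rho}$. For any two vertices $x,y$ of $Z$, there is a set $K(x,y)$ of $32^\rho$ vertices $z$ with $\delta(x,z)\le5\rho$ and $\delta(z,y)\le D(Z)-5\rho$.*

**Proof.** Since $Z=(G^2)^{5\rho}$, it suffices to find, for $x$ and $y$ in $G^2$, two vertices $z$ with $\delta(x,z)\le1$ and $\delta(z,y)\le2D-1$. If $x$ and $y$ differ in both coordinates, advance along a shortest path in either coordinate. If they differ in just one, take $x$ and its successor on a shortest path. If $x=y$, take $x$ and any out-neighbor. ∎

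**Theorem 5.** *Let $H$ be any graph and let $k\ge1$. Put $q=4m+10$ and $\rho=\lfloor k/q\rfloor$. If*

$$2^\rho\ge\lambda(H)\,(k+1)^{(n+1)n^2},\tag{4}$$

*then $H\square G^k$ is matrix optimal.*

**Proof.** Write the graph as $P\square Q\square Z\square H'$, where

$$P=Q=G^{2m\rho},\qquad Z=G^{10\rho},\qquad H'=H\square G^{k-q\rho}.$$

By (1), Lemma 2 and (4), we have $\lambda(H')\le2^\rho$. Condition (4) also implies the hypothesis of Lemma 3.

A *label* is a quadruple $c=(a,b,x,y)$, where $a,b\in V^\rho$ and $x,y$ are vertices of $Z$. Apply Lemma 3 to $P$ with $e=(b,x,y)$. This partitions $P$ into classes indexed by the labels, with

$$S\,\Pi_cR_a=\Delta_aJ.\tag{5}$$

Next apply it to $Q$ with its edges reversed, with $b$ in the role of $a$ and $e=(a,x,y)$, and transpose. This partitions $Q$ into classes indexed by the same labels, with

$$R'_b\,\Pi'_c\,S'=J\Delta'_b.\tag{6}$$

Here $S'$ is a $\rho$-product on $Q$, each $R'_b$ is a sum of at most $4^\rho$ $(D(Q)-\rho)$-products on $Q$, and $\sum_b\Delta'_b=I$.

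Fix a label $c$. Expanding each factor of the matrix $R_a\otimes R'_b\otimes J$ on $P\square Q\square H'$ gives at most $4^\rho4^\rho2^\rho=32^\rho$ terms. After adding zero terms if necessary, we can index them by the set of Lemma 4:

$$R_a\otimes R'_b\otimes J=\sum_{z\in K(x,y)}A_{c,z}\otimes A'_{c,z}\otimes T_{c,z}.\tag{7}$$

Here $A_{c,z}$ is a $(D(P)-\rho)$-product, $A'_{c,z}$ is a $(D(Q)-\rho)$-product, and $T_{c,z}$ is a $D(H')$-product. On $Z$, put

$$U_c=\sum_{z\in K(x,y)}E_{xz},\qquad U'_c=\sum_{z\in K(x,y)}E_{zy}.$$

By Lemma 1(iii), these are a $5\rho$-product and a $(D(Z)-5\rho)$-product.

The algorithm has six phases. In the table, $c$ ranges over all labels, $z$ ranges over the set $K(x,y)$ belonging to $c$, and the factors are in the order $P,Q,Z,H'$.

| Phase | Number of steps |
|---|---|
| $\Phi_1=S\otimes I\otimes I\otimes I$ | $\rho$ |
| $\Phi_2=\sum_c\Pi_c\otimes I\otimes U_c\otimes I$ | $5\rho$ |
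| $\Phi_3=\sum_{c,z}\Pi_c\otimes A'_{c,z}\Pi'_c\otimes E_{zz}\otimes T_{c,z}$ | $D(Q)-\rho+D(H')$ |
| $\Phi_4=\sum_{c,z}A_{c,z}\otimes\Pi'_c\otimes E_{zz}\otimes I$ | $D(P)-\rho$ |
| $\Phi_5=\sum_cI\otimes\Pi'_c\otimes U'_c\otimes I$ | $D(Z)-5\rho$ |
| $\Phi_6=I\otimes S'\otimes I\otimes I$ | $\rho$ |

The step counts follow from Lemma 1(i) and (ii). The disjoint indicators required by (ii) are on $P$ in phase 2, on $P\square Z$ in phase 3, on $Q\square Z$ in phase 4, and on $Q$ in phase 5. Thus no label is ever transmitted: a processor reads it from the part of its own address that the current phase leaves fixed. The counts add up to $D(P)+D(Q)+D(Z)+D(H')$, which is the diameter.

When we multiply the phases, indicators of disjoint sets annihilate each other. Only terms with the same $c$ and the same $z$ throughout survive. Since $U_cE_{zz}U'_c=E_{xy}$, equations (7), (5) and (6) give

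$$\begin{aligned}\Phi_1\cdots\Phi_6&=\sum_{c,z}S\Pi_cA_{c,z}\otimes A'_{c,z}\Pi'_cS'\otimes E_{xy}\otimes T_{c,z}\\&=\sum_cS\Pi_cR_a\otimes R'_b\Pi'_cS'\otimes E_{xy}\otimes J\\&=\sum_{a,b,x,y}\Delta_aJ\otimes J\Delta'_b\otimes E_{xy}\otimes J\\&=J\otimes J\otimes J\otimes J.\end{aligned}$$

This is the all-ones matrix of $H\square G^k$. ∎

**Theorem 6.** *Let $G$ and $H$ be strongly connected graphs, where $G$ has order $n\ge2$ and in-degrees and out-degrees at most $d$. If*

$$k\ge n^{200d}(1+\log_2|H|),$$

*then $H\square G^k$ is matrix optimal over every field whose characteristic is zero or exceeds $|H|n^k$. Consequently it is sum optimal. In particular, $G^k$ is sum optimal for every $k\ge n^{200d}$.*

**Proof.** We have $4n^3\le q\le n^{22d+36}\le n^{58d}$, so $k\ge q^3(1+\log_2|H|)$. Since $k\ge2^{12}$, we also have $\log_2(k+1)\le k^{1/3}$. Therefore

$$1+\log_2|H|\le\frac k{2q},\qquad(n+1)n^2\log_2(k+1)\le\frac q2\,k^{1/3}\le\frac k{2q}.$$

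Add these inequalities and use $\rho\ge k/q-1$ and $\lambda(H)\le|H|$ to obtain (4). For the last statement, let $H$ be a single vertex. ∎

Taking $G$ to be a single edge, we see that any graph $H$ becomes sum optimal when multiplied by a hypercube of dimension $O(\log|H|)$. Also, the conclusion of Faber's conjecture holds for all large powers of any vertex transitive graph, whether or not it holds for the graph itself.

**Corollary 7.** *For each $n$, all but finitely many Cartesian products of strongly connected graphs of order at most $n$ are matrix optimal over the reals and sum optimal.*

**Proof.** Discard factors with one vertex. Let $T$ be the number of isomorphism classes of graphs of order at most $n$. Let $G$ be a most frequent factor, let $k$ be its multiplicity, and let $H$ be the product of the other factors. By (1) and Lemma 2, $\lambda(H)\le(k+1)^{Tn^2}$ over each of our fields. Since $q$ is bounded in terms of $n$, condition (4) holds once $k$ exceeds a bound depending only on $n$. Only finitely many products have all their multiplicities within that bound. ∎

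We turn to the number of factors that are needed. Here we allow any deterministic algorithm, with arbitrary functions, unlimited memory, and different messages on different edges. The construction adapts the bottleneck edges and bypasses used for acyclic sum-networks by Tripathy and Ramamoorthy [7]. The observation that bottleneck messages must determine partial sums appears in [7; Lemma 1].

**Theorem 8.** *For each $r\ge1$, there is an undirected graph $H_r$ of diameter 3 and order $2^{r+2}+2r$ with the following property. Let $u,v$ be vertices of a graph $X$ with $\delta(u,v)=D(X)$, and let $\nu$ be the number of vertices on shortest paths from $u$ to $v$. If the global sum of 0-1 values on $H_r\square X$ can be found in $3+D(X)$ steps with $\beta$-bit messages, then*

$$\beta\,r\,\nu\ge2^r-1.$$

*If the global sum of real values can be found in that time by a real linear algorithm, then $r\nu\ge2^r-1$.*

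**Proof.** Let $A$ and $B$ range over the subsets of $[r]=\{1,\dots,r\}$, and let $i$ range over $[r]$. The vertices of $H_r$ form four layers,

$$\{a_A\},\qquad\{a'_A\}\cup\{c_i\},\qquad\{b'_B\}\cup\{c'_i\},\qquad\{b_B\}.$$

Each layer is a clique. The other edges are all $a_Aa'_A$, $b'_Bb_B$ and $c_ic'_i$, together with

$$a_Ac_i\ \ (i\in A),\qquad c'_ib_B\ \ (i\in B),\qquad a'_Ab'_B\ \ (A\cap B=\emptyset).$$

We have $\delta(a_A,b_B)=3$. If $A\cap B=\emptyset$, the only shortest path is $a_Aa'_Ab'_Bb_B$. Otherwise the shortest paths are $a_Ac_ic'_ib_B$ with $i\in A\cap B$. Every vertex has a neighbor in each adjacent layer, so all other distances are at most 3.

For nonempty $A$, give the vertex $(a_A,u)$ the value $x_A$. Give all other vertices the value zero. For each $i$, and each $w$ on a shortest path from $u$ to $v$, let $\mu_{i,w}$ be the message sent from $(c_i,w)$ to $(c'_i,w)$ at step $\delta(u,w)+2$. There are $r\nu$ such messages. The message $\mu_{i,w}$ depends only on values that start within distance $\delta(u,w)+1$ of its sender, and hence only on the $x_A$ with $i\in A$.

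Fix $B$ and consider the output of $(b_B,v)$. Its distance from $(a_A,u)$ equals the time allowed, so $x_A$ can influence it only along shortest paths with no waiting. If $A\cap B\ne\emptyset$, every such path uses a message $\mu_{i,w}$ with $i\in B$. The output is therefore a function of those messages and of the $x_A$ with $A\cap B=\emptyset$. Setting the latter values to zero does not change those messages. It follows that the messages alone determine

$$g(B)=\sum_{A\cap B\ne\emptyset}x_A.$$

This holds for every $B$. Since

$$g([r])-g([r]\setminus B)=\sum_{\emptyset\ne A\subseteq B}x_A,$$

induction on $|B|$ shows that the $r\nu$ messages determine all $2^r-1$ values. Counting inputs gives the first inequality, and comparing dimensions gives the second. ∎

**Corollary 9.** *Allow messages of $O(\log N)$ bits for 0-1 values on a network of order $N$, and let $r\to\infty$. For fixed $G$ of order $n\ge2$, the graph $H_r\square G^k$ can be sum optimal only if $k\ge(1-o(1))\log_n|H_r|$. For $k\ge1$, the graph $H_r^k$ can be sum optimal only if $k\ge(\tfrac12-o(1))\log_2|H_r|$. The same bounds hold for real linear algorithms.*

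**Proof.** We have $r=\log_2|H_r|-O(1)$. For the first statement, apply Theorem 8 with $X=G^k$, so that $\nu\le n^k$ and $\beta=O(r+k)$. For the second, take $X=H_r^{k-1}$, with every coordinate of $u$ equal to $a_\emptyset$ and every coordinate of $v$ equal to $b_\emptyset$. Then $\nu=4^{k-1}$ and $\beta=O(kr)$. For real linear algorithms, use the second inequality of Theorem 8. ∎

Thus for large $r$ the graph $H_r$ is not sum optimal, although all its large powers are. The factor $\log|H|$ in Theorem 6 has the right order, and no single exponent $k$ works for all graphs.

**Remark.** For graphs of order $n$, our bounds on the worst-case exponent are far apart: the lower bound has order $\log n$ and the upper bound is $n^{O(d)}$. The graphs $H_r$ have large degree and are not vertex transitive. Our algorithm also uses negative weights, and its random coloring need not respect the symmetries of the network. We do not know whether large powers can always be summed optimally with nonnegative weights or, for Cayley graphs, with weights that depend only on the generator and the time step.
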